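# Probing Twice in Bandit Convex Optimization: The Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit convex optimization when the learner evaluates the loss at two points in every round and pays only the smaller of the two values. For adversarial Lipschitz convex losses on the $d$-dimensional Euclidean ball, we show that the minimax regret over $T$ rounds is $\min\{T,\sqrt{dT},d^2\}$ up to logarithmic factors. Keeping the better point is therefore worth almost nothing for about $d^3$ rounds, after which the regret grows at most polylogarithmically. The upper bound holds on every convex domain in the ball, with high probability, against adaptive adversaries, and extends to switching comparators at the optimal rate. The algorithm, which is not computationally efficient, runs multiplicative weights and probes from a separate, adaptively shaped distribution. We also show that any method whose probing directions are chosen in advance has regret $\Omega(\sqrt T)$.

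## 1 Introduction

Bandit convex optimization is the basic model for tuning a continuous decision from function values alone. In each round an adversary selects a convex loss, and the learner selects a point and sees the loss there. The learner's regret is its total loss minus that of the best fixed point in hindsight. Regret of order $\sqrt T$ is unavoidable in this game, even when the whole loss function is revealed after each round.

The $\sqrt T$ barrier depends on the learner committing to one action before it knows anything about the current round. Many systems can try two actions and keep the better one, for instance by sending a packet along two routes or running a solver with two parameter settings. Bhaskara et al. (2023b) formalized this as *probing*. They showed that two probes give horizon-independent regret in online linear and convex optimization, provided that the whole loss is revealed afterwards. Their main open problem was whether probes can beat $\sqrt T$ when the losses are adversarial and the feedback is of bandit type.

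They stated that question for finitely many arms, and Guan (2026) has answered it there: when both probed values are seen, the regret is of the order of the number of arms. We settle the convex case. The finite-arm result does not help here, since on a discretization it gives only $T^{d/(d+1)}$. The best published guarantee that we know of is the $O(\sqrt{dT})$ bound for ordinary two-point feedback (Shamir, 2017), which makes no use of the minimum.

Our results are as follows.

- We give an algorithm with regret $\tilde O(d^2)$ for Lipschitz convex losses. The guarantee holds with high probability on all time intervals at once.
- We prove a matching lower bound. The minimax regret is $\tilde\Theta(\min\{T,\sqrt{dT},d^2\})$. Against comparators with $S$ constant segments, it is $\tilde\Theta(\min\{T,\sqrt{SdT},Sd^2\})$.
- We show that the directions of the probes must be learned. If they are drawn in advance, as in the usual two-point methods, the regret is $\Omega(\sqrt T)$ at every horizon.

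Complete proofs appear in the appendix.

**Related Work.** Falck and Orton (2022) studied paying the smallest loss among several experts. Di Gregorio et al. (2026) analyze probes in full-information convex optimization by setting the gain from the minimum against the variance term of exponential weights. Guan (2026) uses such a cancellation with bandit feedback, and Saad and Blanchard (2023) use a related one for exp-concave losses. Our proof uses this cancellation too. Bhaskara et al. (2023a) obtain logarithmic regret from queries for linear losses.

Two-point feedback, without the minimum, was developed by Agarwal et al. (2010), Duchi et al. (2015) and Shamir (2017). With one noisy evaluation per round, the regret is $\tilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026), and Rajaraman and Han (2026) prove a lower bound of order $d^{4/3}\sqrt T$.

Several of our tools come from earlier papers. Avner et al. (2012) run multiplicative weights over finitely many arms while querying from a different distribution, chosen to control the second moment of the estimates under the weights. Exponential weights on optimistic surrogates of a convex loss are due to Bubeck et al. (2017), and quadratic surrogates estimated from Gaussian samples to Lattimore and György (2023). We also use the outlier removal of Dunagan and Vempala (2004) and the fixed-share step of Herbster and Warmuth (1998). In the lower bound, the ideas of hiding a signal along the graph of an unknown matrix and of tracking Fisher information follow Rajaraman and Han (2026). We prove the versions of these tools that we need.

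## 2 Problem Setting

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $A^+$ for the pseudo-inverse of $A$. The number $u$ clipped to $[-a,a]$ is denoted $[u]_a$. The letters $c,C$ denote positive universal constants, which may change from line to line. The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $d$, $T$ and $1/\delta$, where $\delta$ is the failure probability.

The learner knows a nonempty compact convex set $K\subseteq\mathbb B$ and a horizon $T$. In round $t$, the adversary chooses a convex $1$-Lipschitz function $f_t:K\to\mathbb R$, possibly depending on earlier rounds. The learner then chooses two probes $Y_t,Y_t'\in K$ simultaneously and observes $f_t(Y_t)$ and $f_t(Y_t')$. It pays

$$
\ell_t=\min\{f_t(Y_t),f_t(Y'_t)\}=\frac{f_t(Y_t)+f_t(Y_t')}{2}-\frac{|\Delta_t|}{2},
\qquad \Delta_t=f_t(Y_t)-f_t(Y'_t). \tag{1}
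$$

The regret is

$$
\sum_{t=1}^T\ell_t-\min_{x\in K}\sum_{t=1}^Tf_t(x).
$$

For $G$-Lipschitz losses on a domain of radius $D$, all our bounds are multiplied by $GD$.

Let $\mathcal R_T(d)$ be the minimax expected regret on $K=\mathbb B$ against loss sequences fixed in advance. Our lower bounds hold against these oblivious adversaries, and our upper bounds hold against adaptive ones.

## 3 The Algorithm and Its Regret

By (1), the minimum saves $|\Delta_t|/2$ relative to the average of the two probes. One would like this saving to pay for the noise in a gradient estimate. Near a kink of the loss, however, moving the probes apart can cost more than it saves. The algorithm must then benefit from the fact that distant comparators also suffer from the kink. It therefore estimates curvature as well as slope.

Given $\delta\in(0,1)$, set

$$
\varepsilon=\Big(\frac{\delta}{3dT}\Big)^2,\quad \rho=\sqrt{2\log(1/\varepsilon)},\quad \beta=2d\rho^2,\quad R=12\beta\rho,\quad \lambda=\frac1{\rho R},\quad V=180\rho^7R .
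$$

Each of $\beta$, $R$, $1/\lambda$ and $V$ is $\tilde\Theta(d)$.

The algorithm keeps a distribution $p$ on a finite net $\mathcal X\subseteq K$. In each round it finds disjoint *pieces* $P_1,\dots,P_L\subseteq\mathcal X$, with $L\le\rho^2$, that carry all but $\varepsilon$ of the mass. Let $w_l=p(P_l)$, and let $\mu_l$ and $\Sigma_l$ be the mean and covariance of $p$ conditioned on $P_l$. The pieces have no outliers:

$$
(x-\mu_l)^\top(\Sigma_l+\varepsilon I)^{-1}(x-\mu_l)\le\beta\qquad\text{for all }x\in P_l. \tag{2}
$$

Lemma 1 in the appendix constructs them greedily.

Next, each piece is contracted towards the common mean $\mu$ by a factor equal to its weight. Its center becomes

$$
c_l=\mu+w_l(\mu_l-\mu),\qquad\text{where }\mu=\frac{\sum_lw_l\mu_l}{\sum_lw_l}.
$$

If $\Sigma_l=\sum_i\sigma_ie_ie_i^\top$ is a spectral decomposition, the probes for piece $l$ are shaped by

$$
B_l=\sum_{i:\,\sigma_i\ge\varepsilon}\Big(\frac{3}{\lambda\sigma_i}+\frac{R^2}{8}\Big)^{-1/2}e_ie_i^\top. \tag{3}
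$$

Finally, let $v_x=B_l^+(x-\mu_l)$ for $x\in P_l$, and define

$$
h_v(z)=\langle v,z\rangle+\lambda\big(\langle v,z\rangle^2-\|v\|^2\big)-2\big(\|z\|^2-d\big).
$$

---

**Algorithm 1: Two-Probe Multiplicative Weights**

**Input:** step size $\eta>0$ and confidence parameter $\delta$.

Let $\mathcal X$ be a maximal $\varepsilon$-separated subset of $K$, and let $p_1$ be uniform on $\mathcal X$. For $t=1,\dots,T$:

1. Split $p_t$ into pieces, and compute $w_l,\mu,c_l,B_l$ as above.
2. Draw $l$ uniformly from $\{1,\dots,L\}$ and toss a fair coin.
   - On heads, probe $(Y_t,Y_t')=(c_l,\mu)$.
   - On tails, draw independent $Z,Z'\sim N(0,I_d)$ and probe $(c_l+w_lB_lZ,\ c_l+w_lB_lZ')$. If either point lies outside $K$, probe $(c_l,c_l)$ instead.
3. For $x\in P_l$, let
$$
\hat s_t(x)=\begin{cases}2L\,\Delta_t/w_l&\text{on heads},\\ 2L\,[\Delta_t/w_l]_{5\rho/R}\;[h_{v_x}(Z)]_{3\rho R}&\text{on tails}.\end{cases}
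$$
   Let $\hat s_t(x)=0$ on the other pieces, and $\hat s_t(x)=-2$ if $x$ belongs to no piece.
4. With $N_t=\sum_xp_t(x)/(1+\eta\hat s_t(x))$, let
$$
p_{t+1}(x)=(1-\varepsilon)\frac{p_t(x)}{N_t\,(1+\eta\hat s_t(x))}+\frac{\varepsilon}{|\mathcal X|}.
$$

---

Informally, $\hat s_t(x)$ estimates a lower bound on $f_t(x)-f_t(\mu)$. Up to logarithms, $B_l^2$ is the harmonic mean of $\Sigma_l/d$ and $I/d^2$. The first matrix makes the probes narrow enough that the curvature charged to the piece covers the cost of probing. The second keeps $|\Delta_t|$ of order $w_l/d$ on tails.

A light piece is probed as often as a heavy one. This is affordable because contraction scales the cost of probing it by $w_l$. The outcome is that $\sum_xp_t(x)\hat s_t(x)^2$ is at most about $d|\Delta_t|$. With $\eta\approx1/d$, the saving in (1) cancels this second moment, and what remains is $\log|\mathcal X|/\eta\approx d^2$.

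**Theorem 1.** *Run Algorithm 1 with $\eta\le1/(60\rho^4)$. With probability at least $1-\delta$, for every interval $J\subseteq\{1,\dots,T\}$ and every $x\in K$,*

$$
\sum_{t\in J}\big(\ell_t-f_t(x)\big)\le\frac{Cd\rho^2}{\eta}+C\eta\rho^8|J|\cdot\mathbf 1\Big\{\eta>\frac1{12V}\Big\}.
$$

*In particular, $\eta=1/(12V)$ gives regret at most $Cd^2\log^6(3dT/\delta)$ on every interval.*

Larger step sizes are better at short horizons. Because Theorem 1 covers all intervals, it also applies to a comparator that changes over time. The *$S$-segment regret* is the maximum of $\sum_t(\ell_t-f_t(x_t))$ over sequences $x_1,\dots,x_T\in K$ with at most $S$ constant segments.

**Theorem 2.** *For every $1\le S\le T$ there is a step size for which, with probability at least $1-\delta$, the $S$-segment regret of Algorithm 1 is at most*

$$
C\min\{T,\sqrt{SdT},Sd^2\}\log^6(3dT/\delta).
$$

## 4 The Minimum Does Not Help for About $d^3$ Rounds

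The two nontrivial terms in Theorem 2 meet at $T=Sd^3$. Before that point, the bound is the one available to a learner who pays the average of its probes. The next theorem shows that this long initial phase is unavoidable.

**Theorem 3.** *For all $d,T\ge1$,*

$$
\mathcal R_T(d)\ge\frac{c}{\sqrt{\log(2d)}}\min\{T,\sqrt{dT},d^2\}.
$$

*Moreover, for $1\le S\le T$ and every learner on $\mathbb B$, some fixed loss sequence has expected $S$-segment regret at least $c\min\{T,\sqrt{SdT},Sd^2\}/\sqrt{\log(2d)}$.*

Together with Theorem 2, applied with $S=1$ and $\delta=1/(2T)$, this gives

$$
\mathcal R_T(d)=\tilde\Theta\big(\min\{T,\sqrt{dT},d^2\}\big).
$$

The hard losses have a valley along an unknown subspace $\{(x,Wx)\}$, and the floor of the valley has a small unknown slope. The walls are noisy, but steep enough that the minimum gains almost nothing from the noise. Two probes whose difference lies in the subspace would measure the slope with almost no noise, so the proof must show that such pairs are hard to find.

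The difficulty is that the noise shrinks in proportion to the distance from the subspace, so one round can be arbitrarily informative. We control this with Hardy's inequality, applied to the posterior of $W$. It shows that the log-determinant of a posterior Fisher information matrix grows by only $\tilde O(1/d^2)$ per round in expectation. Learning the slope requires growth of order $d$.

## 5 The Need for Adaptive Probing Directions

The two-point methods of Agarwal et al. (2010) and Shamir (2017) separate their probes along independent uniform directions. Algorithm 1 instead adapts the directions through (3). No choice of locations and distances can replace this adaptation.

**Theorem 4.** *Let $d\ge6$ and $K=\mathbb B$. Suppose that a learner draws unit vectors $U_1,\dots,U_T$ before the game, from any joint distribution, and that $Y_t-Y_t'$ is always a multiple of $U_t$. Then its expected regret on some fixed loss sequence is at least $0.01\sqrt T$.*

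The learner in this theorem may use all its observations to decide where to probe and how far apart. It fails because a direction chosen in advance is rarely aligned with a randomly oriented valley.

## 6 Discussion

We have determined, up to logarithms, the regret of a learner who keeps the better of two evaluations of a Lipschitz convex loss. The answer covers every dimension, horizon and number of segments.

Three questions are left open. First, Algorithm 1 maintains weights on a net whose size is exponential in $d$, and we do not have a polynomial-time algorithm with the same regret. Second, we do not know whether the factors logarithmic in $T$ can be removed while keeping the $d^2$ dependence. Third, our analysis uses Euclidean Lipschitz continuity and exactly two probes. It does not determine the optimal rate for losses that are only bounded, or for a growing number of probes.

## A Appendix

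We use Gaussian concentration throughout: if $Z$ is standard Gaussian and $\phi$ is $a$-Lipschitz, then $\Pr(\phi(Z)-\mathbb E\phi(Z)>au)\le e^{-u^2/2}$.

### A.1 Proof of Theorem 1

Note that $e^{-\rho^2/2}=\varepsilon\le1/(9d^2)$ and $\rho>2$. Put $\gamma=\sqrt{\varepsilon\beta}$, so that $T\gamma\le\rho$. The first two lemmas concern the geometry of the pieces.

**Lemma 1.** *Every distribution $p$ with full support on $\mathcal X$ admits disjoint pieces $P_1,\dots,P_L$, with $1\le L\le\rho^2$, that have total mass at least $1-\varepsilon$ and satisfy (2).*

*Proof.* Let $U$ be the set of points not yet assigned to a piece, and let $q$ be $p$ conditioned on $U$. For nonempty $A\subseteq U$, let $\mu_A$ be the mean of $q$ conditioned on $A$, and set

$$
M_A=\varepsilon I+\sum_{x\in A}q(x)(x-\mu_A)(x-\mu_A)^\top .
$$

Start with $A=U$. While some $x\in A$ has $(x-\mu_A)^\top M_A^{-1}(x-\mu_A)>\beta$, delete one such point. The last remaining point is never deleted.

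Recentering at the mean decreases a second-moment matrix, so

$$
M_{A\setminus\{x\}}\preceq M_A-q(x)(x-\mu_A)(x-\mu_A)^\top .
$$

Each deletion therefore multiplies the determinant by at most $1-\beta q(x)\le e^{-\beta q(x)}$. Since $\varepsilon I\preceq M_A\preceq(1+\varepsilon)I$, the deleted $q$-mass is at most $d\log(1+1/\varepsilon)/\beta\le1/2$.

The final set $A$ has a conditional covariance $\Sigma$ with $\Sigma+\varepsilon I\succeq M_A$, so it satisfies (2). Make it a piece and repeat. The unassigned mass is at most $\varepsilon$ after at most $\lceil\log_2(1/\varepsilon)\rceil\le\rho^2$ repetitions. ∎

**Lemma 2.** *Fix a piece $P_l$, and let $\Pi_l$ be the orthogonal projection onto the range of $B_l$.*

*(a) $\|B_l\|\le3/R$. For every $x\in P_l$, we have $\|v_x\|\le R$ and $\|x-\mu_l-B_lv_x\|\le\sqrt2\gamma$.*

*(b) If $x$ is drawn from $p$ conditioned on $P_l$, then $\mathbb Ev_x=0$ and $\lambda\mathbb E v_xv_x^\top\succeq3\Pi_l$.*

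*(c) $\Pr(c_l+w_lB_lZ\notin K)\le\varepsilon$.*

*Proof.* Write $u_i=\langle x-\mu_l,e_i\rangle$. By (2),

$$
\sum_{\sigma_i\ge\varepsilon}\frac{u_i^2}{\sigma_i}\le2\beta,\qquad\sum_{\sigma_i<\varepsilon}u_i^2\le2\varepsilon\beta .
$$

Since $\|x-\mu_l\|\le2$, the first inequality gives $\|v_x\|^2\le6\beta/\lambda+R^2/2=R^2$. The second bounds the residual in (a). The bound on $\|B_l\|$ and part (b) follow directly from (3).

For (c), Carathéodory's theorem gives a distribution $q$ on at most $d+d(d+1)/2+1\le3d^2$ points of $P_l$, with mean $\mu_l$ and covariance $\Sigma_l$. Let $a_x=(x-\mu_l)^\top\Sigma_l^+B_lZ$. Then

$$
\sum_xq(x)(1+a_x)=1,\qquad\sum_xq(x)(1+a_x)\,x=\mu_l+B_lZ .
$$

Each $a_x$ is a centered Gaussian with variance at most

$$
\frac\lambda3\sum_{\sigma_i\ge\varepsilon}\frac{u_i^2}{\sigma_i}\le\frac1{18\rho^2}.
$$

So, except with probability $3d^2\varepsilon^{18}\le\varepsilon$, all the coefficients are nonnegative and $\mu_l+B_lZ\in K$. In that case $c_l+w_lB_lZ=(1-w_l)\mu+w_l(\mu_l+B_lZ)$ also lies in $K$. ∎

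The next lemma shows that integrating a convex function against $h_v$ gives a quadratic lower estimate of its value at $v$.

**Lemma 3.** *Let $g:\mathbb R^d\to\mathbb R$ be convex and $(3/R)$-Lipschitz, with $g(0)=0$. Put $\bar g=\mathbb E[g(Z)Z]$ and $H=\mathbb E[g(Z)(ZZ^\top-I)]$. Then $H\succeq0$ and $0\le\mathbb Eg(Z)\le\operatorname{tr}H$. For $\|v\|\le R$,*

$$
\mathbb E[g(Z)h_v(Z)]=\langle\bar g,v\rangle+\lambda v^\top Hv-2\operatorname{tr}H\le g(v)+C\sqrt\varepsilon .
$$

*Proof.* The equality is the definition of $h_v$. The matrix $H$ is the Hessian at $0$ of the convex function $y\mapsto\mathbb Eg(y+Z)$, so $H\succeq0$. Gaussian integration by parts gives $\bar g=\mathbb E\nabla g(Z)$ and $H=\mathbb E[\nabla g(Z)Z^\top]$.

By convexity, both of the random variables

$$
b=\langle\nabla g(Z),Z\rangle-g(Z),\qquad b'=g(v)-\langle\nabla g(Z),v\rangle+b
$$

are nonnegative. Jensen's inequality gives $\mathbb Eg(Z)\ge0$, and $\mathbb Eb+\mathbb Eg(Z)=\operatorname{tr}H$. Hence $\mathbb Eb$ and $\mathbb Eg(Z)$ both lie in $[0,\operatorname{tr}H]$.

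With $\chi=\lambda\langle v,Z\rangle$, expanding gives

$$
g(v)-\langle\bar g,v\rangle-\lambda v^\top Hv+2\mathbb Eb=\mathbb E\big[(1+\chi)b'+(1-\chi)b\big].
$$

The integrand is nonnegative unless $|\chi|>1$. This event has probability at most $2\varepsilon$, because $\lambda\|v\|\le1/\rho$. Also $b\le6\|Z\|/R$ and $b'\le6+b$, so the integrand has second moment at most $C$. By Cauchy–Schwarz, the right side is at least $-C\sqrt\varepsilon$. Using $\mathbb Eb\le\operatorname{tr}H$ completes the proof. ∎

We now fix a round and drop the index $t$. Expectations are conditional on the earlier rounds and on $f$. Write $\xi=\ell-f(\mu)$ and $\langle p,\phi\rangle=\sum_xp(x)\phi(x)$.

**Lemma 4.** *There is a number $\tau\ge0$, depending only on $p$ and $f$, such that:*

*(a) $|\hat s(x)|\le30\rho^4$ for all $x\in\mathcal X$, and $\langle p,\hat s^2\rangle\le V|\Delta|+4\varepsilon$;*

*(b) $\mathbb E\hat s(x)\le f(x)-f(\mu)+C\gamma$ for all $x\in\mathcal X$;*

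*(c) $\mathbb E[\xi-\langle p,\hat s\rangle]\le-\frac12(\mathbb E|\Delta|+\tau)+C\gamma$;*

*(d) $\mathbb E\xi^2\le4(\mathbb E|\Delta|+\tau)+C\gamma$.*

*Proof.* For the analysis, extend $f$ to $\mathbb R^d$ by $y\mapsto\min_{x\in K}(f(x)+\|x-y\|)$. The extension is convex and $1$-Lipschitz. Define

$$
D_l=\frac{f(c_l)-f(\mu)}{w_l},\qquad g_l(z)=\frac{f(c_l+w_lB_lz)-f(c_l)}{w_l}.
$$

Then $|D_l|\le2$, and Lemma 3 applies to $g_l$. Call its matrix $H_l$. Since $g_l(z)$ depends only on $\Pi_lz$, we have $H_l=\Pi_lH_l\Pi_l$. Put

$$
\tau=\sum_lw_l\operatorname{tr}H_l,\qquad\Gamma=\sum_lw_lD_l=\sum_l\big(f(c_l)-f(\mu)\big).
$$

The unweighted average of the points $c_l$ is $\mu$, so $\Gamma\ge0$ by convexity.

On heads, $\Delta=w_lD_l$. On tails, $\Delta=w_l(g_l(Z)-g_l(Z'))$, unless the algorithm falls back to $(c_l,c_l)$, in which case $\Delta=0$. By Lemma 2(c), the fallback has probability at most $2\varepsilon$.

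*(a)* On tails, the estimates on the chosen piece are at most $30L\rho^2\le30\rho^4$ in absolute value. Their contribution to $\langle p,\hat s^2\rangle$ is at most

$$
w_l\cdot4L^2\cdot\frac{5\rho}{R}\cdot\frac{|\Delta|}{w_l}\cdot9\rho^2R^2\le V|\Delta| .
$$

On heads, the corresponding bounds are $4L$ and $8L^2|\Delta|$. Points in no piece contribute at most $4\varepsilon$.

*(b)* For points in no piece, the claim follows from $f(x)-f(\mu)\ge-2$. For $x\in P_l$, consider the unclipped product

$$
X=\big(g_l(Z)-g_l(Z')\big)\,h_{v_x}(Z).
$$

The first factor is a centered, $(3\sqrt2/R)$-Lipschitz function of $(Z,Z')$. It is clipped with probability at most $2\varepsilon$, and its $L^4$ norm is at most $C/R$.

If $|\langle v_x,Z\rangle|\le\rho R$ and $\|Z\|\le\sqrt d+\rho$, each of the three terms of $h_{v_x}(Z)$ is at most $\rho R$ in absolute value. So the second factor is clipped with probability at most $3\varepsilon$. Its $L^4$ norm is at most $CR$.

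Thus $\mathbb EX^2\le C$. Clipping and the fallback change $X$ with probability at most $7\varepsilon$, and they never increase its absolute value. By Cauchy–Schwarz, and since $\mathbb Eh_{v_x}(Z)=0$,

$$
\big|\mathbb E\hat s(x)-D_l-\mathbb E[g_l(Z)h_{v_x}(Z)]\big|\le C\gamma. \tag{4}
$$

On the other hand, convexity and Lemma 2(a) give

$$
f(x)-f(\mu)\ge\frac{f(\mu+w_l(x-\mu))-f(\mu)}{w_l}\ge D_l+g_l(v_x)-\sqrt2\gamma .
$$

Combining this with (4) and Lemma 3 proves (b).

*(c)* Average (4) over $p$. By Lemma 2(b), the linear term in Lemma 3 averages to zero on each piece, and the quadratic term averages to at least $3\operatorname{tr}H_l$. Points in no piece contribute at least $-2\varepsilon$. Hence

$$
\mathbb E\langle p,\hat s\rangle\ge\Gamma+\tau-C\gamma .
$$

Since $\mathbb Eg_l(Z)^2\le C$, the fallback changes the expected probe values and $\mathbb E|\Delta|$ by at most $C\gamma$. By (1) and Lemma 3,

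$$
\mathbb E\xi+\tfrac12\mathbb E|\Delta|\le\frac1{2L}\sum_lw_l\Big(\tfrac32D_l+\mathbb Eg_l(Z)\Big)+C\gamma\le\tfrac34\Gamma+\tfrac12\tau+C\gamma .
$$

Subtracting the two displays and using $\Gamma\ge0$ proves (c).

*(d)* On heads, $|\xi|\le w_l|D_l|$. On tails, $|\xi|\le w_l(|D_l|+|g_l(Z)|+|g_l(Z')|)$. Jensen's inequality and Lemma 3 give

$$
\mathbb E|g_l(Z)|\le\mathbb E|g_l(Z)-g_l(Z')|+\operatorname{tr}H_l .
$$

Therefore

$$
\mathbb E|\xi|\le\frac1L\sum_lw_l\Big(|D_l|+\mathbb E|g_l(Z)-g_l(Z')|+\operatorname{tr}H_l\Big)\le2\mathbb E|\Delta|+\tau+C\gamma .
$$

The claim follows because $|\xi|\le2$. ∎

We can now prove the theorem. For $|a|,|b|\le1/2$, the bound $e^b\le1+b+b^2$ gives

$$
\frac{e^b}{1+a}\le1+b-a+\frac{a^2-ab+b^2}{1+a}\le1+b-a+3(a^2+b^2).
$$

Apply this with $a=\eta\hat s(x)$ and $b=\eta\xi$, and average over $p$. By Lemma 4(c),

$$
\mathbb E[Ne^{\eta\xi}]\le1-\frac\eta2(\mathbb E|\Delta|+\tau)+3\eta^2\,\mathbb E\big[\langle p,\hat s^2\rangle+\xi^2\big]+C\eta\gamma .
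$$

The second-order term is always at most $C\eta^2\rho^8$. By parts (a) and (d), it is also at most

$$
3\eta^2(V+4)(\mathbb E|\Delta|+\tau)+C\eta\gamma .
$$

When $\eta\le1/(12V)$, we have $3\eta(V+4)\le1/2$, so the negative term absorbs the first summand. Set

$$
\zeta=C\gamma+C\eta\rho^8\,\mathbf 1\{\eta>1/(12V)\}.
$$

Restore the time index, and write $\mu(t)$ for the point $\mu$ of round $t$. Together with Lemma 4(b), we have shown the conditional bounds

$$
\mathbb E\big[N_te^{\eta(\ell_t-f_t(\mu(t)))}\big]\le e^{\eta\zeta},\qquad
\mathbb E\big[(1+\eta\hat s_t(x))\,e^{-\eta(f_t(x)-f_t(\mu(t)))}\big]\le e^{\eta\zeta}.
$$

Apply Markov's inequality to the product of each of these positive variables over $t\in J$, and take a union bound over $J$ and $x\in\mathcal X$. Adding the logarithms of the two resulting inequalities cancels $f_t(\mu(t))$. With probability at least $1-\delta$, for all $J$ and all $x\in\mathcal X$,

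$$
\sum_{t\in J}\log\big(N_t(1+\eta\hat s_t(x))\big)+\eta\sum_{t\in J}(\ell_t-f_t(x))\le2\eta\zeta|J|+2\log\frac{2T^2|\mathcal X|}{\delta}. \tag{5}
$$

The weight of $x$ is at least $\varepsilon/|\mathcal X|$ at the start of $J$, and at most $1$ at its end. Since $(1-\varepsilon)^T\ge1/2$, the update rule shows that the first sum in (5) is at least $-\log(2|\mathcal X|/\varepsilon)$.

A volume comparison gives $|\mathcal X|\le(3/\varepsilon)^d$, so both logarithmic terms are at most $Cd\rho^2$. Dividing by $\eta$ and using $T\gamma\le\rho$ proves the bound for $x\in\mathcal X$. Passing to $x\in K$ costs at most $\varepsilon T\le1$. The last assertion follows from $V=4320\,d\rho^{10}$. ∎

### A.2 Proof of Theorem 2

The regret is always at most $2T$, which handles $T\le Sd$. Otherwise, sum Theorem 1 over the segments. The step size $\eta=1/(12V)$ gives $CSd^2\rho^{12}$. The step size $\eta=\sqrt{Sd/T}/(60\rho^4)$ gives $C\rho^6\sqrt{SdT}$. Use whichever gives the smaller bound. ∎

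### A.3 Proof of Theorem 3

The notation from here on is independent of that in A.1. We first remove the information carried by the absolute level of the losses.

**Lemma 5.** *For every learner on $\mathbb B$ and every $\iota>0$, there is a learner that observes only the differences $\Delta_t$ and whose worst-case expected regret is larger by at most $\iota$.*

*Proof.* Simulate the original learner, giving it the feedback $(b_t+\Delta_t,b_t)$, where the $b_t$ are independent and uniform on $[0,s]$. The new learner is unaffected by adding constants to the losses, so assume $f_t(0)=0$. Then $|f_t|\le1$.

On the losses $f_t+b_t$, the original learner would see the same feedback shifted by $f_t(Y_t')$. The two runs can therefore be coupled to agree except with probability $T/s$. Regret lies in $[-2T,2T]$, so the expected regrets differ by at most $4T^2/s$. Take $s$ large. ∎

If $d$ is smaller than a universal constant, one round suffices. Let $f_1(y)=|y_1-j|$, with $j$ uniform on $\{-1,0,1\}$, and let all later losses be zero. One value of $j$ is at distance at least $1/2$ from the first coordinates of both probes, so the expected regret is at least $1/6$. We may thus assume that $n=\lfloor d/2\rfloor$ is large, and in particular that $n\ge22500$.

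**The construction.** Fix an integer $3\le m\le n$, and set

$$
\kappa=\sqrt{2\log(1000m)}\ge4,\qquad\alpha=\frac{\kappa}{15m},\qquad\nu=\frac1n,\qquad T_m=\frac{m^2n}{11700\,\kappa^2}.
$$

The losses depend on only $n+m$ coordinates, so we work in the unit ball of those coordinates. Write $y=(x,z)\in\mathbb R^n\times\mathbb R^m$. Draw $W\in\mathbb R^{m\times n}$ and $\theta\in\mathbb R^n$ with independent $N(0,1/n)$ entries. Let

$$
r(y)=z-Wx,\qquad\psi(r)=\sqrt{\|r\|^2+\nu^2}.
$$

With independent standard Gaussian vectors $a_t\in\mathbb R^m$ and $a_t'\in\mathbb R^{n+m}$, define the convex losses

$$
f_t(y)=\frac{\langle a_t,r(y)\rangle+\nu\langle a'_t,y\rangle+\kappa\psi(r(y))}{\sqrt m}-\alpha\langle\theta,x\rangle. \tag{6}
$$

We normalize their Lipschitz constants at the end.

Consider a learner that sees only differences, and condition on its internal randomness. A round with equal probes reveals nothing. For distinct probes $y=(x,z)$ and $y'=(x',z')$, write $r=r(y)$, $r'=r(y')$, $\bar x=x-x'$ and $\bar r=r-r'$. Given the past and $(W,\theta)$, the observation $\sqrt m\Delta_t$ is Gaussian with mean and variance

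$$
M=\kappa\big(\psi(r)-\psi(r')\big)-\sqrt m\,\alpha\langle\theta,\bar x\rangle,\qquad\sigma^2=\|\bar r\|^2+\nu^2\|y-y'\|^2. \tag{7}
$$

**Posterior information.** Let $\pi_t$ be the posterior density of $(W,\theta)$ after $t$ rounds, and let $\mathbb E_t$ denote expectation given the first $t$ observations.

After division by $\|y-y'\|$, the observation in (7) has variance at least $\nu^2$. Its density is bounded and smooth in $(W,\theta)$. Its score is bounded by a polynomial in the observation and the parameters, uniformly over the probes. Each posterior therefore has Gaussian tails and a polynomially bounded score. This justifies the expectations and integrations by parts below.

Define the scores $G_t=\nabla_W\log\pi_t\in\mathbb R^{m\times n}$ and $g_t=\nabla_\theta\log\pi_t\in\mathbb R^n$, and the $n\times n$ matrix

$$
F_t=mnI+\mathbb E_t\big[G_t^\top G_t+225m\,g_tg_t^\top\big].
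$$

Then $F_t\succeq mnI$ and $F_0=227mnI$. The following is a form of Hardy's inequality.

**Lemma 6.** *If $y=(x,z)$ is determined by the first $t$ observations and $x\ne0$, then*

$$
x^\top F_t^{-1}x\cdot\mathbb E_t\|r(y)\|^{-2}\le(m-2)^{-2}.
$$

*Proof.* Let $v=F_t^{-1}x/(x^\top F_t^{-1}x)$, so that $\langle v,x\rangle=1$. Replacing $W$ by $W+hv^\top$ replaces $r=r(y)$ by $r-h$.

For $s>0$, put $q=\|r\|^2+s$ and $\phi(r)=r/q$. Then $\operatorname{div}\phi\ge(m-2)/q$ and $\|\phi\|^2\le1/q$. Integration by parts in the $m$ directions $e_iv^\top$, followed by Cauchy–Schwarz, gives

$$
(m-2)\,\mathbb E_t\frac1q\le\mathbb E_t\operatorname{div}\phi(r)=\mathbb E_t\langle G_tv,\phi(r)\rangle\le\Big(v^\top F_tv\cdot\mathbb E_t\frac1q\Big)^{1/2}.
$$

Since $v^\top F_tv=1/(x^\top F_t^{-1}x)$, the claim follows as $s\downarrow0$. ∎

**Lemma 7.** *For all $t\ge0$,*

$$
\mathbb E\log\det F_t\le n\log(227mn)+\frac{117\kappa^2t}{m^2}.
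$$

*Proof.* By Bayes' rule, the posterior score after round $t+1$ is the previous posterior score plus the score of the new observation. The latter has mean zero given the past and $(W,\theta)$, so the cross terms vanish. Hence $\mathbb E_tF_{t+1}=F_t+\mathbb E_tQ$, where the Fisher information of the Gaussian (7) gives

$$
v^\top Qv=\frac{\|(\nabla_WM)v\|^2+2\|(\nabla_W\sigma)v\|^2+225m\langle\nabla_\theta M,v\rangle^2}{\sigma^2}.
$$

For equal probes, $Q=0$. Otherwise,

$$
(\nabla_WM)v=-\kappa\,\nabla\psi(r)\,\langle\bar x,v\rangle-\kappa\big(\nabla\psi(r)-\nabla\psi(r')\big)\langle x',v\rangle .
$$

Since $\nabla\psi(r)=r/\psi(r)$, we have $\|\nabla\psi\|\le1$ and $\|\nabla\psi(r)-\nabla\psi(r')\|\le2\|\bar r\|/\psi(r')$. The other two terms satisfy

$$
\|(\nabla_W\sigma)v\|\le|\langle\bar x,v\rangle|,\qquad225m\langle\nabla_\theta M,v\rangle^2=\kappa^2\langle\bar x,v\rangle^2 .
$$

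Using $\sigma\ge\|\bar r\|$, we obtain

$$
Q\preceq5\kappa^2\,\frac{\bar x\bar x^\top}{\|\bar r\|^2}+8\kappa^2\,\frac{x'x'^\top}{\|r'\|^2},
$$

where a term with zero numerator is read as zero.

Because $\bar r=r(y-y')$, Lemma 6 applies to both terms. It gives

$$
\operatorname{tr}(F_t^{-1}\mathbb E_tQ)\le\frac{13\kappa^2}{(m-2)^2}\le\frac{117\kappa^2}{m^2}.
$$

By concavity, $\mathbb E_t\log\det F_{t+1}\le\log\det F_t+\operatorname{tr}(F_t^{-1}\mathbb E_tQ)$. Summing over rounds proves the lemma. ∎

**The slope stays hidden.** Fix $t\le T_m$, and let $\Sigma=\mathbb E_t\theta\theta^\top$. Integration by parts gives $\mathbb E_t[g_t\theta^\top]=-I$. By Cauchy–Schwarz, for all $u,v$,

$$
\langle u,v\rangle^2\le u^\top\Sigma u\cdot\frac{v^\top F_tv}{225m}.
$$

Taking $v=F_t^{-1}u$ shows that $\Sigma\succeq225mF_t^{-1}$. The arithmetic–geometric mean inequality, Jensen's inequality and Lemma 7 give

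$$
225m\,\mathbb E\operatorname{tr}F_t^{-1}\ge225mn\exp\Big(-\frac1n\mathbb E\log\det F_t\Big)\ge\frac{225}{227}e^{-0.01}\ge0.98 .
$$

Let $P$ be the orthogonal projection onto the span of the $x$-parts $x,x'$ of the probes in round $t+1$. It has rank at most two and is determined by the past. Therefore

$$
\begin{aligned}
\mathbb E\|P\theta\|^2&=1-\mathbb E\operatorname{tr}\big((I-P)\Sigma\big)\\
&\le1-225m\,\mathbb E\operatorname{tr}\big((I-P)F_t^{-1}\big)\le1-0.98+\frac{450}{n}\le0.04 .
\end{aligned}
$$

In particular,

$$
\mathbb E\max\{\langle\theta,x\rangle,\langle\theta,x'\rangle\}\le0.2. \tag{8}
$$

**Regret per round.** Given the past and $(W,\theta)$, the numerator in (6) at either probe is $\kappa\psi$ plus a centered Gaussian of standard deviation at most $\psi$. Its negative part has mean at most $\psi e^{-\kappa^2/2}$.

The standard bound $\mathbb E\|W\|\le1+\sqrt{m/n}\le2$ gives $\mathbb E\psi\le4$. Counting both probes and using (8), every round $t\le T_m$ satisfies

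$$
\mathbb E\ell_t\ge-\frac{8e^{-\kappa^2/2}}{\sqrt m}-0.2\alpha\ge-0.3\alpha .
$$

Now take $y^*=(x^*,z^*)=(\theta,W\theta)/\|(\theta,W\theta)\|$, which has $r(y^*)=0$. The variable $\|W\theta\|^2/\|\theta\|^2$ is independent of $\theta$ and has mean $m/n\le1$. By Jensen's inequality,

$$
\mathbb E\langle\theta,x^*\rangle\ge\mathbb E\|\theta\|/\sqrt2\ge0.6 .
$$

Thus $\mathbb Ef_t(y^*)\le\kappa\nu/\sqrt m-0.6\alpha\le-0.5\alpha$. For any integer $T'\le\min\{T,T_m\}$, use (6) for $T'$ rounds and zero losses afterwards. The expected regret is at least $0.2\alpha T'$.

**Normalization.** The Lipschitz constant of (6) is at most

$$
\frac{(\|a_t\|+\kappa)(1+\|W\|)+\nu\|a_t'\|}{\sqrt m}+\alpha\|\theta\|,
$$

and this quantity has second moment at most $C$. Since $T'\le n^3$, Gaussian concentration and a union bound show that, except with probability $n^{-10}$, all the losses are $\Lambda$-Lipschitz with

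$$
\Lambda=C\sqrt{1+(\log n)/m}.
$$

By Cauchy–Schwarz, the exceptional event contributes at most $Cn^{-5}T'\le0.1\alpha T'$ to the expected regret.

Take any difference-only learner for $1$-Lipschitz losses, with worst-case expected regret $\mathcal R\ge0$, and run it on $f_t/\Lambda$. Define its behavior arbitrarily on feedback that no such losses could produce. Outside the exceptional event, its expected regret on the unscaled losses is at most $\Lambda\mathcal R$. Hence $\Lambda\mathcal R\ge0.1\alpha T'$. By Lemma 5,

$$
\mathcal R_T(d)\ge\frac{0.1\,\alpha T'}{\Lambda}=\frac{c\,T'}{\Lambda}\sqrt{\frac n{T_m}}. \tag{9}
$$

It remains to choose $m$. Note that $T_{m+1}\le2T_m$.

- If $T\le T_3$, take $m=3$ and $T'=T$. Then (9) is at least $cT/\sqrt{\log n}$.
- If $T_3<T\le T_n$, take the least $m$ with $T_m\ge T$, and $T'=T$. Then $T_m\le2T$, and (9) is at least $c\sqrt{nT/\log n}$.
- If $T>T_n$, take $m=n$ and $T'=\lfloor T_n\rfloor$. Then $\Lambda\le C$, and (9) is at least $c\sqrt{nT_n}\ge cn^2/\sqrt{\log n}$.

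This proves the first assertion.

For the second, form $S$ blocks of length $\lfloor T/S\rfloor$, followed by zero losses. Once the losses in the earlier blocks are fixed, the learner's behavior on the next block is that of a randomized learner with horizon $\lfloor T/S\rfloor$. Choose the losses for that block by the first assertion, and sum over the blocks. ∎

### A.4 Proof of Theorem 4

The simulation in Lemma 5 preserves the directions $U_t$. We may therefore consider a learner that sees only differences. Condition on its internal randomness, which fixes the $U_t$.

Draw a uniform unit vector $e$ and a uniform sign $\sigma$. Let $P=I-ee^\top$, and draw $a_1,\dots,a_T$ independently and uniformly from the unit ball of $e^\perp$. With $\alpha=1/(10\sqrt T)$, set

$$
f_t(y)=\|Py\|+\langle a_t,y\rangle-\sigma\alpha\langle e,y\rangle .
$$

These losses are convex and $3$-Lipschitz, and $f_t(\sigma e)=-\alpha$. The first two terms have a nonnegative sum. Writing $\bar Y_t$ for the midpoint of the probes, we get

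$$
\ell_t\ge-\alpha\big(\sigma\langle e,\bar Y_t\rangle+|\langle e,U_t\rangle|\big). \tag{10}
$$

Given $e$, the learner's observations are determined by the variables

$$
O_t=\frac{\langle a_t,U_t\rangle}{\|PU_t\|}-\sigma\alpha k_t,\qquad k_t=\frac{\langle e,U_t\rangle}{\|PU_t\|}.
$$

These are independent given $(e,\sigma)$. The first term of $O_t$ has density $\phi(u)\propto(1-u^2)_+^{(d-2)/2}$. A beta integral shows that its Fisher information for location is

$$
\mathcal I=\frac{(d-1)(d-2)}{d-4}.
$$

Since $\sqrt\phi$ is absolutely continuous, shifting it by $h$ changes it by at most $|h|\sqrt{\mathcal I}/2$ in $L^2$.

The squared $L^2$ distance between square roots of densities is subadditive over products, and the distance itself bounds total variation. Given $e$, the laws of $(O_1,\dots,O_T)$ under the two signs are therefore within total variation $\alpha(\mathcal I\sum_tk_t^2)^{1/2}$.

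For uniform $e$ we have $\mathbb Ek_t^2=1/(d-3)$, and $\mathcal I/(d-3)\le10/3$ when $d\ge6$. Hence

$$
\mathbb E\big[\sigma\langle e,\bar Y_t\rangle\big]\le\alpha\sqrt{10T/3}\le0.19 .
$$

Also $\mathbb E|\langle e,U_t\rangle|\le1/\sqrt d\le0.41$. By (10), the expected regret is at least $0.4\alpha T=0.04\sqrt T$. Dividing the losses by $3$ and taking $\iota$ small in Lemma 5 proves the theorem. ∎
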